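\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bf\boldmath #1.}}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\e}{\mathrm e}
\newcommand{\cM}{\mathcal M}
\newcommand{\Eb}{\overline E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{\bf Learning Curve Theory for Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner that memorizes $n$ i.i.d.\ features with Zipf exponent $1+\alpha$ has error about $c_\alpha n^{-\beta}$, where $\beta=\alpha/(1+\alpha)$.
This law is often invoked for text, which is far from i.i.d.
We determine what becomes of it for stationary strongly mixing features.
It survives, constant included, if and only if rare features do not come in bursts.
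Under mixing rate $k^{-s}$, for any $s>0$, the power-law exponents of the online error fill exactly the interval $[\beta,\beta(1+s)/(\beta+s)]$, and those of the test error fill exactly $[\beta s/(\beta+s),\beta]$.
We also find the extreme time-averaged curves for every infinite feature distribution, and the mixing rate needed for a single run to reveal the expected curve.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\paradot{Power laws from rare features}
The error of large neural networks often falls as a power of the data size \cite{Kap20}.
Hutter \cite{Hut21} reproduced this behavior with a lookup table.
If feature $i$ is drawn i.i.d.\ with probability $\theta_i\propto i^{-(1+\alpha)}$, the table errs after $n$ examples with probability
\begin{equation}\label{eq:hutter}
 \sum_i\theta_i(1-\theta_i)^n\sim c_\alpha n^{-\beta},\qquad \beta=\frac{\alpha}{1+\alpha}.
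\end{equation}
He asked how far this relation between $\alpha$ and $\beta$ extends beyond his model.
Independence is a natural assumption to examine, because words in text recur in bursts \cite{APM09}.

\paradot{Theory: Independent features}
The i.i.d.\ case is well understood.
In the language of urn schemes, \eqref{eq:hutter} and the strong law for the number of distinct features go back to Karlin \cite{Kar67}.
Converses and concentration bounds are in \cite{GHP07,BBO17}.
The mechanism has since been used in models of skill acquisition \cite{MLGT23} and of hierarchical data \cite{CKW25}.

\paradot{Theory: Dependent features}
Closest to our question is the work of D\k{e}bowski \cite{Deb25,Deb26}.
He derives Heaps' law, the summed form of \eqref{eq:hutter}, from Zipf's law under assumptions on the source, and studies vocabulary growth for stationary and renewal sources.
Urns switched by a Markov chain are treated in \cite{GKP20}.
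The test error of the table is known as the stationary missing mass.
Its estimation and variance have been studied for uniformly mixing Markov chains \cite{PMT24,Sko26}, and its estimation under exponential strong mixing in \cite{NMP25}.
Maurer \cite{Mau23} proves convergence of a related statistic under polynomial mixing.
We know of no earlier result that identifies which learning curves a given feature distribution and mixing rate permit.

\paradot{This work}
We replace independence by strong mixing, the weakest of the classical mixing conditions \cite{Bra05}.
The \emph{online error} $E_n$ on the next item and the \emph{test error} $T_n$ on an independent item then differ.
Our main result (Theorem 3) concerns Zipf features with mixing rate $O(k^{-s})$.
It says that $E_n\asymp n^{-\beta'}$ and $T_n\asymp n^{-\gamma'}$ occur for some such source if and only if
\[
 \beta'\ge\beta,\qquad \gamma'\ge\Big(\frac1\beta+\frac1s\Big)^{-1},\qquad \beta'+\frac{\gamma'}\alpha\le1 .
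\]
This triangle shrinks to Hutter's point $(\beta,\beta)$ as $s\to\infty$.
All $s>0$ are covered, including the long-memory range $s\le1$, and we obtain sharp bounds for curves that are not power laws.
Theorem 4 gives a necessary and sufficient condition for \eqref{eq:hutter} itself, at any mixing rate.

The main tool is an inequality between test and online error whose remainder does not depend on the number of features.
Under the stronger assumption of absolute regularity, such an inequality follows from a standard delay argument, as in \cite{AD13}.
Strong mixing does not supply the coupling behind that argument.
We use instead the Hilbert-space covariance inequality of Dehling and Philipp \cite{DP82} on a Cantor-like set of times, a device taken from \cite{MPR09}.
The new step is a potential that lets the covariances accumulate over scales at the cost of only a constant factor.

\paradot{Contents}
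Section~\ref{sec:setup} defines the model.
Section~\ref{sec:exp} treats expected curves and Section~\ref{sec:run} single runs.
Section~\ref{sec:ex} builds sources that attain the bounds.
Section~\ref{sec:ext} covers other learners and noisy labels, and Section~\ref{sec:disc} concludes.
The longer proofs are in Appendices~\ref{app:conv}--\ref{app:run}, and Appendix~\ref{app:not} collects the notation.

\section{Setup}\label{sec:setup}

We keep the features, labels and algorithm of \cite{Hut21} and change only how features arrive.

\paradot{The model}
A \emph{source} is a stationary sequence $(X_t)_{t\in\mathbb Z}$ of features in $\N=\{1,2,\dots\}$.
Put $\theta_i:=\P[X_0=i]$ and $\tau_r:=\sum_{i>r}\theta_i$, and assume $\theta_1\ge\theta_2\ge\dots>0$.
We call $\theta$ \emph{Zipf} if $\theta_i\sim z\,i^{-(1+\alpha)}$ for some $z,\alpha>0$.
In that case $\beta:=\alpha/(1+\alpha)$ and $c_\alpha:=(1-\beta)z^{1-\beta}\Gamma(\beta)$.
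The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors, which may depend on the source.
For Zipf $\theta$ we have $\tau_r\asymp r^{-\alpha}$.

\paradot{Dependence}
The strong mixing coefficients are, for real $k\ge1$,
\[
 a(k):=\sup\big\{|\P[F\cap H]-\P[F]\P[H]|:\ F\in\sigma(X_t:t\le0),\ H\in\sigma(X_t:t\ge k)\big\}.
\]
The source is \emph{strongly mixing} if $a(k)\to0$.
A \emph{rate} is a positive non-increasing function $\phi$ on $[1,\infty)$ such that $\phi(tk)\le Ct^{-\eps}\phi(k)$ for some $C,\eps>0$ and all $t,k\ge1$.
Examples are $k^{-s}$ and $\e^{-sk}$ with $s>0$.
Let $\cM(\theta,\phi)$ be the class of sources with marginal $\theta$ and $a(k)=O(\phi(k))$.
For fixed Zipf $\theta$ write $\cM_s:=\cM(\theta,k^{-s})$.

\paradot{The algorithm and its errors}
Every feature has a fixed label.
The algorithm stores the labels it has seen, and is charged one error for an unseen feature.
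Its total error on $X_{1:n}$ is thus the number $D_n$ of distinct features in $X_{1:n}$.
Let $u_i(n):=\P[i\notin X_{1:n}]$ and $K_n:=\E D_n=\sum_i(1-u_i(n))$.
The expected online, time-averaged and test errors are
\[
 E_n:=\P[X_{n+1}\notin X_{1:n}],\qquad
 \Eb_n:=\frac1n\sum_{t=0}^{n-1}E_t=\frac{K_n}n,\qquad
 T_n:=\sum_i\theta_iu_i(n).
\]
For i.i.d.\ features, $E_n$ and $T_n$ both equal the sum in \eqref{eq:hutter}.

\paradot{Consequences of stationarity}
The following facts are elementary; compare \cite{Deb25,Sko26}.
We have $E_n=\sum_ie_i(n)$, where
\[
 e_i(n):=u_i(n)-u_i(n+1)=\P[X_0=i,\ i\notin X_{-n:-1}].
\]
This is non-increasing in $n$, starts at $\theta_i$, and sums to at most $1$.
Hence $K_n$ is concave, $e_i(n)\le(1-u_i(n))/n\le\min\{\theta_i,1/n\}$, and
\begin{equation}\label{eq:upper}
 E_n\le\Eb_n\le\min_{r\ge1}\,[\,r/n+\tau_r\,].
\end{equation}
By Markov's inequality $D_n\le2K_n$ with probability at least $\frac12$.
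Any $r$ features leave mass at least $\tau_r$ uncovered, so
\begin{equation}\label{eq:lower}
 T_n\ge\tfrac12\tau_{\lceil2K_n\rceil},\qquad\text{and for Zipf $\theta$}\qquad T_n\gtrsim K_n^{-\alpha}.
\end{equation}

\section{Expected Learning Curves}\label{sec:exp}

We start with an inequality valid for all sources, and apply it first to general and then to Zipf distributions.

\paradot{From online error to test error}
A source can keep the online error small by repeating itself while most of the mass stays unseen.
Mixing limits how long it can do so.

\paradot{Theorem 1 (Conversion)}
{\it For every source, every $S\subseteq\N$, every $n\ge1$ and every real $L\ge1$,
\[
 \sum_{i\in S}\theta_iu_i(n)\le\frac{6L}n\sum_{i\in S}(1-u_i(n))+5\sum_{j\ge0}a\big((\tfrac32)^jL\big).
\]
In particular, $T_n\le6L\Eb_n+C\phi(L)$ for a source in $\cM(\theta,\phi)$, with $C$ independent of $n$ and $L$.}
\medskip

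The proof is in Appendix~\ref{app:conv}.

\paradot{General distributions}
Let $\ell(x):=\min\{k\in\N:\phi(k)\le x\}$.
Roughly, this is the longest burst that features of total mass $x$ can have.

\paradot{Theorem 2 (Extreme curves)}
{\it For every $\theta$ and every rate $\phi$, each source in $\cM(\theta,\phi)$ satisfies
\[
 \min_{r\ge1}\Big[\frac rn+\frac{\tau_r}{\ell(\tau_r)}\Big]\ \lesssim\ \Eb_n\ \le\ \min_{r\ge1}\Big[\frac rn+\tau_r\Big].
\]
Each bound is attained up to a constant, for all $n$ at once, by a source in $\cM(\theta,\phi)$.}

\paradot{Proof}
The upper bound is \eqref{eq:upper}.
For the lower bound take $r:=\lceil2K_n\rceil\le3K_n$, so that $r/n\le3\Eb_n$.
Let $L:=t\,\ell(\tau_r)$.
By the definition of a rate, a large constant $t$ makes the term $C\phi(L)$ in Theorem 1 at most $\tau_r/4$.
With \eqref{eq:lower} this gives $\tau_r/2\le6L\Eb_n+\tau_r/4$, hence $\tau_r/\ell(\tau_r)\le24t\,\Eb_n$.
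Attainment is shown in Section~\ref{sec:ex}. \hfill$\square$

\paradot{Zipf distributions}
For $0<s\le\infty$ define
\[
 \alpha_s:=\alpha\Big(1+\frac1s\Big),\qquad
 \beta_s:=\frac{\alpha_s}{1+\alpha_s},\qquad
 \gamma_s:=\frac{\alpha}{1+\alpha_s}.
\]
Then $\beta_\infty=\gamma_\infty=\beta$.
For finite $s$ we have $\beta_s=\beta(1+s)/(\beta+s)$ and $\gamma_s=\beta s/(\beta+s)$.

\paradot{Theorem 3 (Zipf learning curves)}
{\it Let $\theta$ be Zipf and $0<s<\infty$.
\begin{itemize}
\item[(a)] Every source in $\cM_s$ satisfies
$\ n^{-\beta_s}\lesssim\Eb_n\lesssim n^{-\beta}\lesssim T_n\lesssim n^{-\gamma_s}$.
\item[(b)] Some source in $\cM_s$ has $E_n\asymp n^{-\beta'}$ and $T_n\asymp n^{-\gamma'}$ if and only if $\beta'\ge\beta$, $\gamma'\ge\gamma_s$ and $\beta'+\gamma'/\alpha\le1$.
\item[(c)] Every source in $\cM_s$ satisfies
$\ (\ln n/n)^{\beta(1+1/s)}\lesssim E_n\lesssim n^{-\beta}$.
Some source in $\cM_s$ attains the lower bound, up to a constant, for infinitely many $n$.
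\item[(d)] For every concave sequence $f_n$ with $f_0=0$ and $n^{-\beta_s}\lesssim f_n/n\lesssim n^{-\beta}$, some source in $\cM_s$ has $\Eb_n\asymp f_n/n$.
\end{itemize}}

Since $K_n$ is concave, (a) and (d) describe all time-averaged curves up to constants.
For $\alpha=s=1$, the online exponent ranges over $[\frac12,\frac23]$ and the test exponent over $[\frac13,\frac12]$, while $E_n$ can dip to order $\ln n/n$ and no lower.

\paradot{Proof}
The two middle inequalities in (a) follow from \eqref{eq:upper} and \eqref{eq:lower}.
For $r\le n$, Theorem 1 with $S=\{1,\dots,r\}$ and $L=(n/r)^{1/(1+s)}$ gives
\begin{equation}\label{eq:head}
 \sum_{i\le r}\theta_iu_i(n)\le C\,(r/n)^{s/(1+s)},
\end{equation}
and for $r>n$ this is trivial.
For $r=\lceil n^{1/(1+\alpha_s)}\rceil$, both the right side and $\tau_r$ have order $n^{-\gamma_s}$.
Hence $T_n\lesssim n^{-\gamma_s}$.
Now \eqref{eq:lower} yields $K_n\gtrsim n^{\gamma_s/\alpha}=n^{1-\beta_s}$, which completes (a).

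Suppose $E_n\asymp n^{-\beta'}$ and $T_n\asymp n^{-\gamma'}$.
Summing $E_n$ and using (a) shows that $\beta\le\beta'\le\beta_s$ and $K_n\asymp n^{1-\beta'}$.
Then $\gamma'\le\alpha(1-\beta')$ by \eqref{eq:lower}, and $\gamma'\ge\gamma_s$ by (a).
This is necessity in (b).
Sufficiency and (d) are proved in Section~\ref{sec:ex}, and (c) in Appendix~\ref{app:dips}. \hfill$\square$

\paradot{The exact constant}
The next result needs no rate.
Note that features of rank about $r$ occur on average once in order $r^{1+\alpha}$ steps.

\paradot{Theorem 4 (When the i.i.d.\ law holds)}
{\it For every strongly mixing source with Zipf marginal there are $\kappa_i\in(0,1]$ such that
\begin{equation}\label{eq:rep}
 E_n=\sum_i\kappa_i\theta_i\,\e^{-n\kappa_i\theta_i}+o(n^{-\beta}).
\end{equation}
Moreover, $E_n\sim c_\alpha n^{-\beta}$ if and only if
\begin{equation}\label{eq:nb}
 \P[X_0\in X_{-m_r:-1}\mid X_0>r]\to0\quad\text{for all positive integer sequences }m_r=o(r^{1+\alpha}).
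\end{equation}}

The proof is in Appendix~\ref{app:exact}.
Condition \eqref{eq:nb} holds if $\P[X_0=X_k=i]\le C\theta_i^2$ for all $i,k\ge1$, since the probability in \eqref{eq:nb} is then at most $Cm_r\theta_r$.
This includes i.i.d.\ features, and hidden Markov sources with a finite irreducible aperiodic hidden chain.
The factors $\kappa_i$ and condition \eqref{eq:nb} are analogues of the extremal index and the anti-clustering condition of extreme value theory \cite{Lea83}.

\paradot{Exponential mixing}
For Zipf $\theta$ and $\phi(k)=\e^{-sk}$, apply Theorem 1 with $S=\{1,\dots,r\}$, $r\asymp(n/\ln n)^{1-\beta}$, and $L$ a large multiple of $\ln n$.
This gives $T_n\lesssim(\ln n/n)^\beta$ for $n\ge2$.
The lower extreme in Theorem 2 has $K_n\asymp(n/\ln n)^{1-\beta}$, so by \eqref{eq:lower} it attains this bound.
Thus the exponent $\beta$ survives, but a logarithm can be lost.

\section{Learning Curve Fluctuations}\label{sec:run}

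For i.i.d.\ features, the time-averaged error of one run is asymptotic to its mean \cite{Kar67,Hut21}.
Under dependence this can fail, because a rare stretch of data, such as a glossary, may bring many new features at once.

\paradot{Theorem 5 (Single runs)}
{\it Let $\theta$ be Zipf. If $s>\alpha_s$, that is, if
\[
 s>\tfrac12\big(\alpha+\sqrt{\alpha^2+4\alpha}\,\big),
\]
then $D_n/K_n\to1$ almost surely for every source in $\cM_s$.
Otherwise some source in $\cM_s$ has $\limsup_n\P[D_n\ge2K_n]>0$.}
\medskip

The proof is in Appendix~\ref{app:run}.
The threshold comes from comparing two times.
Mixing allows a glossary of $r$ features once in about $r^{1+s}$ steps, and by Theorem 3 ordinary discovery of $r$ features can take about $r^{1+\alpha_s}$ steps.

\section{Examples}\label{sec:ex}

One family of sources attains the bounds of Theorems 2 and 3.
Letting rare states persist is a classical way to build extremal mixing sequences \cite{DMR94}.
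The version below has a prescribed marginal and easily bounded mixing coefficients.

\paradot{The burst source}
Here we only need $0<\theta_i\le\theta_1$ for all $i$.
Choose integers $\ell_i\ge1$ for $i\ge2$, and define $h_i$ and $q_i$ by
\[
 h_i:=\frac{\theta_i}{\theta_1+\tau_{i-1}}=1-(1-q_i)^{\ell_i}.
\]
Then $\theta_i\le h_i\le\min\{\theta_i/\theta_1,\frac12\}$ and $h_i\le\ell_iq_i\le-\ln(1-h_i)\le2h_i$.
So $q_i\asymp\theta_i/\ell_i$, with constants depending only on $\theta_1$.

Independently for all times $t$ and features $i\ge2$, a burst of $i$ starts with probability $q_i$.
It keeps $i$ \emph{active} at times $t,\dots,t+\ell_i-1$.
Let $X_t$ be the smallest active feature, or $1$ if none is active.

\paradot{Lemma 6}
{\it The burst source has marginal $\theta$, and for integers $k,n\ge1$,
\[
 a(k)\lesssim\sum_{i:\,\ell_i>k}\theta_i,\qquad
 K_n\asymp1+\sum_{i\ge2}\min\{1,n\theta_i/\ell_i\},\qquad
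 u_i(n)\ge\tfrac12-nq_i\quad(i\ge2).
\]}

\paradot{Proof}
Feature $i$ is active at a given time with probability $h_i$, and $\prod_{2\le j<i}(1-h_j)=\theta_1+\tau_{i-1}$ by telescoping.
This gives the marginal.

Delete all bursts that start at times $\le0$.
The resulting sequence is independent of $(X_t)_{t\le0}$.
It agrees with $X$ from time $k$ on unless a deleted burst is still running at time $k$.
The probability of this, and hence $a(k)$, is at most $\sum_{\ell_i>k}\ell_iq_i$.

To be seen, $i$ must be active at time $1$ or start a burst by time $n$.
So $1-u_i(n)\le h_i+\min\{1,nq_i\}$, where $h_i\le\frac12$ and $\sum_ih_i<\infty$.
Conversely, a burst of $i$ starts in $[1,n]$ with probability $1-(1-q_i)^n$.
At the first such start, no smaller feature is active with probability at least $\theta_1$, by independence.
So $1-u_i(n)\gtrsim\min\{1,nq_i\}$.
Summing over $i$ and using $K_n\ge1$ finishes the proof. \hfill$\square$
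\medskip

In particular, for Zipf $\theta$ the burst source lies in $\cM_s$ whenever $\ell_i\le\lceil i^{\alpha/s}\rceil$ for all $i$.

\paradot{Attaining Theorem 2}
I.i.d.\ features have $K_n\asymp\sum_i\min\{1,n\theta_i\}$, which matches the upper bound.
For the lower bound take $\ell_i:=\ell(\tau_{i-1})$, which is non-decreasing.
If $i_0$ is the first index with $\ell_{i_0}>k$, then $a(k)\lesssim\tau_{i_0-1}<\phi(k)$.
Also $\ell_i\ge\ell(\tau_r)$ for $i>r$, so $K_n\lesssim r+n\tau_r/\ell(\tau_r)$ uniformly in $r\ge1$.

\paradot{Attaining Theorem 3(b)}
Since $\beta_t+\gamma_t/\alpha=1$ for all $t$, every point of the triangle is $(\beta_{s_1},\gamma_{s_2})$ for some $s\le s_2\le s_1\le\infty$.
Take $\ell_i:=\lceil i^{\alpha/s_1}\rceil$ for even $i$ and $\ell_i:=\lceil i^{\alpha/s_2}\rceil$ for odd $i$.
Lemma 6 gives $K_n\asymp n^{1-\beta_{s_1}}$.
By concavity, $(K_{Bn}-K_n)/(Bn)\le E_n\le K_n/n$, and a large fixed integer $B$ gives $E_n\asymp n^{-\beta_{s_1}}$.

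For odd $i\ge Cn^{1/(1+\alpha_{s_2})}$ we have $u_i(n)\ge\frac14$, so $T_n\gtrsim n^{-\gamma_{s_2}}$.
If $s_2<\infty$, the matching upper bound is Theorem 3(a) for $\cM_{s_2}$.
If $s_2=\infty$, the source is i.i.d.\ and $T_n=E_n$.

\paradot{Attaining Theorem 3(d)}
The increments $d_m:=f_m-f_{m-1}$ decrease to $0$, so $f_n=\sum_{m\ge1}(d_m-d_{m+1})\min\{m,n\}$.
Let $\lambda$ be the non-increasing step function that equals $1/m$ on an interval of length $m(d_m-d_{m+1})$.
These intervals fill $(0,\infty)$ because $f_n\to\infty$.
Then $f_n=\int_0^\infty\min\{1,n\lambda(x)\}\,dx$, and therefore
\[
 f_n-1\le\sum_{i\ge1}\min\{1,n\lambda(i)\}\le f_n .
\]
At $n=1/\lambda(i)$ this gives $i\le f_n\lesssim n^{1/(1+\alpha)}$, so $\lambda(i)\lesssim\theta_i$.
Take $\ell_i:=\min\{\lceil\theta_i/\lambda(i)\rceil,\lceil i^{\alpha/s}\rceil\}$.
Then $\theta_i/\ell_i\asymp\lambda(i)+i^{-1-\alpha_s}$, and Lemma 6 gives $K_n\asymp f_n+n^{1-\beta_s}\asymp f_n$.

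\section{Extensions}\label{sec:ext}

\paradot{Other algorithms}
Draw the labels as fair coins, independently of each other and of the features.
Any algorithm then errs with probability at least $\frac12$ on an unseen feature, even if it knows the source.
So for each $n$, some labelling forces test error at least $T_n/2$.
Hence $\gamma_s$ is the best test exponent that any learner can guarantee on $\cM_s$ uniformly over labellings.

\paradot{Noisy labels}
Given the features, let the labels be independent bits whose means depend only on the current feature.
Predict the observed label frequency, or $\frac12$ on an unseen feature.
If $i$ occurs $N_i$ times in $X_{1:n}$, the excess square test loss is at most $\sum_i\theta_i\E[1/(1+N_i)]$.

Take $2^j$ disjoint blocks of length $\lfloor n/2^j\rfloor$.
If $N_i<2^{j-1}$, more than half of them miss $i$, so $\P[N_i<2^{j-1}]\le2u_i(\lfloor n/2^j\rfloor)$.
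Also $1/(1+N)\le\sum_{j\ge1}2^{2-j}1\{N<2^{j-1}\}$.
On $\cM_s$ the excess loss is therefore at most
\[
 8\sum_{j\ge1}2^{-j}\,T_{\lfloor n/2^j\rfloor}\lesssim\sum_{j\ge1}2^{-j}(2^j/n)^{\gamma_s}\lesssim n^{-\gamma_s}.
\]
Label noise thus leaves the worst-case exponent unchanged.

\section{Discussion}\label{sec:disc}

\paradot{Summary}
Among strongly mixing Zipf sources, the law $c_\alpha n^{-\beta}$ is equivalent to the absence of bursts in the sense of \eqref{eq:nb}.
Bursts can raise the online exponent and lower the test exponent, and the mixing rate determines exactly how far.

\paradot{Limitations}
The learner is still a table, so the results make no claim about neural networks.
Theorems 2 and 3 are sharp only up to constant factors.
Theorem 4 extends the leading term of \eqref{eq:hutter}, but not the finer remainder bound available under independence.
We have not estimated mixing rates of real data.

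\paradot{Applications}
Scaling exponents are sometimes read off the training loss of a single pass through the data.
In this model, that is asymptotically safe under exponential mixing.
Under rate $k^{-s}$ it can overstate the test exponent by the factor $\beta_s/\gamma_s=1+1/s$, and by no more.

\appendix

\section{Derivation of the Conversion Inequality}\label{app:conv}

\paradot{Covariances}
We use Grothendieck's inequality, whose constant is below $2$ \cite{Kri79}.
It states that for a finite real matrix $(R_{xy})$ and vectors $\xi_x,\zeta_y$ in the unit ball of a real Hilbert space,
\[
 \sum_{x,y}R_{xy}\langle\xi_x,\zeta_y\rangle\le2\max_{\sigma_x,\sigma'_y\in\{\pm1\}}\sum_{x,y}R_{xy}\sigma_x\sigma'_y .
\]
For a finite set $I$ of times, let $X_I$ be the set of features seen at those times.
The next lemma is a special case of the inequality of \cite{DP82}.
We include its proof to fix the constant.

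\paradot{Lemma 7}
{\it If $\min I'-\max I\ge k\ge1$, then
\[
 \sum_i\big|\Cov(1\{i\in X_I\},1\{i\in X_{I'}\})\big|\le8\,a(k)\sqrt{|I|\,|I'|}.
\]}

\paradot{Proof}
It suffices to bound the sum over $i\le m$.
Let $U$ and $V$ be the intersections of $X_I$ and $X_{I'}$ with $\{1,\dots,m\}$.
Put $R_{xy}:=\P[U=x,V=y]-\P[U=x]\P[V=y]$, where $x,y$ range over their possible values.
Each signed sum $\sum R_{xy}\sigma_x\sigma'_y$ is the covariance of two $\pm1$-valued variables at distance at least $k$, so it is at most $4a(k)$.

Let $\omega_i$ be the sign of the $i$th covariance in the lemma.
Take $\xi_x:=(\omega_i1\{i\in x\})_i/\sqrt{|I|}$ and $\zeta_y:=(1\{i\in y\})_i/\sqrt{|I'|}$.
These vectors have norm at most $1$, and Grothendieck's inequality gives the claim. \hfill$\square$

\paradot{Choice of times}
We now prove Theorem 1.
For $n<3L$ it follows from $\theta_i\le1-u_i(n)$, so assume $n\ge3L$.
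Put $g_j:=\lfloor(\frac32)^jL\rfloor$ and $a_j:=a((\frac32)^jL)$.
Starting from $I_0:=\{1\}$ and $w_0:=1$, define
\[
 I_{j+1}:=I_j\cup(I_j+w_j+g_j),\qquad w_{j+1}:=2w_j+g_j .
\]
Then $|I_j|=2^j$, $I_j\subseteq[1,w_j]$, and
\[
 2^{-j}w_j=1+\sum_{l<j}2^{-l-1}g_l\le1+2L\le3L .
\]
Let $J$ be the largest integer with $3L\,2^J\le n$.
Then $I_J\subseteq[1,n]$ and $2^{-J}\le6L/n$.

Let $v_{ij}:=\P[i\notin X_{I_j}]$.
The two halves of $I_{j+1}$ are at distance at least $g_j+1$.
By stationarity and Lemma 7,
\[
 v_{i,j+1}=v_{ij}^2+c_{ij},\qquad\text{where}\qquad|c_{ij}|\le a_j\quad\text{and}\quad\sum_i|c_{ij}|\le8\cdot2^ja_j .
\]

\paradot{The potential}
Define
\[
 \psi_{ij}:=\big[\theta_iv_{ij}-2^{-j}(1-v_{ij})\big]_+ .
\]
Since $v_{i0}=1-\theta_i$, we have $\psi_{i0}=0$.
For $v\in[0,1]$, the inequality $1-v^2\ge2v(1-v)$ gives
\[
 \theta_iv^2-2^{-j-1}(1-v^2)\le v\,\big(\theta_iv-2^{-j}(1-v)\big).
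\]
Hence $\psi_{i,j+1}\le\psi_{ij}+(\theta_i+2^{-j-1})|c_{ij}|$.
Sum over $i$, using the first bound on $c_{ij}$ for the term with $\theta_i$ and the second for the term with $2^{-j-1}$.
This yields $\sum_i\psi_{iJ}\le5\sum_{j<J}a_j$.
Finally $u_i(n)\le v_{iJ}$, so
\[
 \theta_iu_i(n)\le2^{-J}(1-v_{iJ})+\psi_{iJ}\le\frac{6L}n(1-u_i(n))+\psi_{iJ}.
\]
Summing over $S$ proves the inequality.
The last claim of Theorem 1 follows from $\sum_j\phi((\frac32)^jL)\lesssim\phi(L)$. \hfill$\square$

\section{Derivation of the Exact Asymptotics}\label{app:exact}

We prove Theorem 4.
The first two steps are a version of the exponential approximation for hitting times of Abadi and Saussol \cite{AS11}.

\paradot{Approximate multiplicativity}
Let $\eta_i:=\min_{g\in\N}(a(g)+g\theta_i)$, which is positive and tends to $0$.
Replacing the event $\{i\notin X_{m+1:m+n}\}$ by $\{i\notin X_{m+g:m+n}\}$ changes its covariance with $\{i\notin X_{1:m}\}$ by at most $g\theta_i$.
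The new covariance is at most $a(g)$ in absolute value.
This gives the first inequality below, and induction on $M$ gives the second:
\begin{equation}\label{eq:mult}
 |u_i(m+n)-u_i(m)u_i(n)|\le\eta_i,\qquad|u_i(Mb)-u_i(b)^M|\le M\eta_i .
\end{equation}

\paradot{One feature}
Put $b_i:=\lceil\sqrt{\eta_i}/\theta_i\rceil$ and $\delta_i:=b_i\theta_i$, so that $\sqrt{\eta_i}\le\delta_i\to0$.
Define $\kappa_i:=(1-u_i(b_i))/\delta_i\in(0,1]$.
Fix $B>1$, suppose $n\theta_i\le B$, and let $M:=\lfloor n/b_i\rfloor\le B/\delta_i$.
By \eqref{eq:mult},
\[
 |u_i(n)-(1-\kappa_i\delta_i)^M|\le\delta_i+B\sqrt{\eta_i}.
\]
So $u_i(n)=\e^{-n\kappa_i\theta_i}+o(1)$ as $i\to\infty$, uniformly for $n\theta_i\le B$, and this holds for every $B$.

If also $n\theta_i\ge1/B$, take $0<\eps<1/B$ and $d:=\lceil\eps/\theta_i\rceil\le n$.
Monotonicity of $e_i$ gives
\[
 \frac{u_i(n)-u_i(n+d)}{d\,\theta_i}\le\frac{e_i(n)}{\theta_i}\le\frac{u_i(n-d)-u_i(n)}{d\,\theta_i}.
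\]
Both outer terms equal $\kappa_i\e^{-n\kappa_i\theta_i}+O(\eps)+o(1)$.
As $\eps$ is arbitrary,
\begin{equation}\label{eq:one}
 e_i(n)/\theta_i=\kappa_i\e^{-n\kappa_i\theta_i}+o(1)\qquad\text{uniformly for }1/B\le n\theta_i\le B .
\end{equation}

\paradot{Summing over features}
The features with $1/B\le n\theta_i\le B$ have total mass $O(n^{-\beta})$, and \eqref{eq:one} applies to them.
Both $e_i(n)$ and $\kappa_i\theta_i\e^{-n\kappa_i\theta_i}$ are at most $\min\{\theta_i,1/n\}$.
Over the other features, this minimum sums to at most $C(B^{-\beta}+B^{\beta-1})n^{-\beta}$ for large $n$, with $C$ independent of $B$.
Letting $n\to\infty$ and then $B\to\infty$ proves \eqref{eq:rep}.
The same argument gives
\begin{equation}\label{eq:repK}
 K_n=\sum_i(1-\e^{-n\kappa_i\theta_i})+o(n^{1-\beta}).
\end{equation}
With the same truncation, Riemann sums in $x=i/n^{1-\beta}$ give
\[
 n^\beta\sum_i\theta_i\e^{-n\theta_i}\to\int_0^\infty zx^{-1-\alpha}\e^{-zx^{-1-\alpha}}dx=c_\alpha,
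 \qquad n^{\beta-1}\sum_i(1-\e^{-n\theta_i})\to\frac{c_\alpha}{1-\beta}.
\]

\paradot{The criterion}
We show that $E_n\sim c_\alpha n^{-\beta}$ and \eqref{eq:nb} are each equivalent to
\begin{equation}\label{eq:dens}
 \sum_{r<i\le2r}(1-\kappa_i)=o(r).
\end{equation}

Assume \eqref{eq:dens}.
We have $|\kappa\e^{-\kappa x}-\e^{-x}|\le1-\kappa$ for $x\ge0$, and the range $1/B\le n\theta_i\le B$ meets a bounded number of dyadic blocks.
Replacing all $\kappa_i$ by $1$ therefore changes the sum in \eqref{eq:rep} by $o(n^{-\beta})$, and $E_n\sim c_\alpha n^{-\beta}$.

Conversely, summing $E_n\sim c_\alpha n^{-\beta}$ and comparing with \eqref{eq:repK} gives
\[
 \sum_i(\e^{-n\kappa_i\theta_i}-\e^{-n\theta_i})=o(n^{1-\beta}).
\]
All terms are nonnegative.
For $n=\lceil r^{1+\alpha}\rceil$ and $r<i\le2r$, the $i$th term is at least $(1-\kappa_i)n\theta_i\e^{-n\theta_i}\gtrsim1-\kappa_i$.
This proves \eqref{eq:dens}.

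The probability in \eqref{eq:nb} equals $\tau_r^{-1}\sum_{i>r}(\theta_i-e_i(m_r))$.
Assume \eqref{eq:dens}, so that $\sum_{i>r}\theta_i(1-\kappa_i)=o(\tau_r)$, and fix $\eps>0$.
For large $r$ and all $i>r$ we have $m_r\le\lceil\eps/\theta_i\rceil$.
By monotonicity and \eqref{eq:one}, $e_i(m_r)\ge\theta_i(\kappa_i\e^{-\eps}-o(1))$.
The upper limit in \eqref{eq:nb} is thus at most $1-\e^{-\eps}$ for every $\eps$, so it is $0$.

Conversely, apply \eqref{eq:nb} to $m_r:=\max_{r<i\le2r}b_i=o(r^{1+\alpha})$.
For $r<i\le2r$ we have $\kappa_i\theta_i=b_i^{-1}\sum_{t<b_i}e_i(t)\ge e_i(m_r)$.
Hence $\sum_{r<i\le2r}\theta_i(1-\kappa_i)=o(\tau_r)$, which is \eqref{eq:dens}. \hfill$\square$

\section{Dips of the Online Error}\label{app:dips}

We prove Theorem 3(c).
Its upper bound follows from \eqref{eq:upper}.
Note that $r^{-\alpha_s}\asymp(\ln n/n)^{\beta(1+1/s)}$ whenever $r\asymp(n/\ln n)^{1-\beta}$.

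\paradot{Lower bound}
Put $\rho:=s/(2+2s)$ and fix $\delta>0$ with $5\delta<\min\{\rho,\beta/s\}$.
Since $E_n$ is non-increasing, it suffices to treat large $n$.
Let $r$ be the first index with $\theta_r\le\delta\ln n/n$, so that $r\asymp(n/\ln n)^{1-\beta}$.
Consider the features $r<i\le2r$.
They have $\eta_i\lesssim\theta_i^{s/(1+s)}$, and hence $\eta_i\le n^{-\rho}$.
With $M:=\lceil\ln n\rceil$ and $b:=\lceil n/M\rceil$ we have $u_i(b)\ge1-2\delta\ge\e^{-4\delta}$.
By \eqref{eq:mult},
\[
 u_i(n)\ge u_i(Mb)\ge\e^{-4\delta M}-Mn^{-\rho}\ge n^{-5\delta}.
\]

Suppose at least half of these features have $u_i(n)\le\frac12$.
Each of those satisfies
\[
 n\,e_i(n)\ge u_i(n)-u_i(2n)\ge\tfrac12u_i(n)-\eta_i\ge\tfrac14n^{-5\delta}.
\]
Then $E_n\ge\frac18rn^{-1-5\delta}=n^{-\beta-5\delta-o(1)}$, which suffices because $5\delta<\beta/s$.

Otherwise $\sum_{r<i\le2r}u_i(n)\ge r/4$.
For $N:=\lceil Br^{1+\alpha_s}\rceil$, inequality \eqref{eq:head} gives
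\[
 \theta_{2r}\sum_{r<i\le2r}u_i(N)\le C(2/B)^{s/(1+s)}r^{-\alpha}.
\]
For a large constant $B$, the sum on the left is therefore at most $r/8$.
Hence $N>n$ and $NE_n\ge K_N-K_n\ge r/8$, which gives $E_n\gtrsim r^{-\alpha_s}$.

\paradot{Attainment}
We choose the lengths of a burst source in stages, starting from $m=2$ and $\ell_2=1$.
Suppose $\ell_2,\dots,\ell_m$ are fixed, with maximum $\ell^*$.
Pick a large $r>m$ and put $r':=\lceil r^{1+1/s}\rceil$.
Set $\ell_i:=1$ for $m<i\le r$ and $\ell_i:=\lceil i^{\alpha/s}\rceil$ for $r<i\le r'$, and continue with $m=r'$.
The resulting source is in $\cM_s$.
Whatever the later choices,
\[
 Q:=\sum_{i>r}q_i\lesssim r^{-\alpha_s}+\tau_{r'}\lesssim r^{-\alpha_s},
\]
with constants independent of the stage.
Let $n:=\lceil Br^{1+\alpha}\ln r\rceil$ for a constant $B$ fixed below.

Let $Y_t$ be the smallest active feature in $\{2,\dots,r\}$, and $W_t$ the smallest active feature above $r$.
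Set each to $1$ if there is none.
Then $X_t=Y_t$ if $Y_t>1$, and $X_t=W_t$ otherwise.
Let $F$ be the event that $Y_{1:n}$ takes all values $1,\dots,r$.
On $F$, the features $2,\dots,r$ and one value of $W_{1:n}$ are seen by time $n$.
So $D_{2n}-D_n$ is then at most the number of changes of $W$ in $[1,2n]$.
Each change needs a burst of a feature above $r$ to start or end, so the expected number of changes is at most $4nQ$.
Since always $D_{2n}-D_n\le n$,
\[
 E_{2n}\le(K_{2n}-K_n)/n\le4Q+\P[F^c].
\]

Call a time \emph{free} if none of $2,\dots,m$ is active, which has probability at least $\theta_1$.
The activity patterns of these features are independent along each residue class modulo $\ell^*$.
Apply Hoeffding's inequality on each class.
Except with probability $C'\e^{-c'n}$, all of $2,\dots,m$ occur in $Y_{1:n}$ and at least $\theta_1n/2$ times are free.
Here $C',c'>0$ depend on $m$ and $\ell^*$ but not on $r$.
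Given the bursts of $2,\dots,m$, the values of $Y$ at free times are independent, and take each value in $\{1,m+1,\dots,r\}$ with probability at least $\theta_r$.
Thus
\[
 \P[F^c]\le r\,\e^{-\theta_1\theta_rn/2}+C'\e^{-c'n}.
\]
Fix $B$ with $\theta_1zB/2>2+\alpha_s$.
Then $\P[F^c]\le r^{-\alpha_s}$ once $r$ is large enough.
So $E_{2n}\lesssim r^{-\alpha_s}$ at every stage, with $r\asymp(n/\ln n)^{1-\beta}$. \hfill$\square$

\section{Derivation of the Single-Run Threshold}\label{app:run}

\paradot{Case $s>\alpha_s$}
Write $K:=K_n$.
By Theorem 3(a), $K\gtrsim n^\nu$ with $\nu:=1/(1+\alpha_s)>1/(1+s)$.
Choose $\eps>0$ with $(\nu-2\eps)(1+s)>1+\eps$, and put $b:=\lceil Kn^{-\eps}\rceil$ and $g:=\lceil Kn^{-2\eps}\rceil$.
Then
\[
 b/K\asymp g/b\asymp n^{-\eps},\qquad n\,a(g)/g\lesssim n^{-\eps}.
\]

Alternately keep $b$ times and delete $g$ times.
Under a uniformly random shift of this pattern, the first occurrence of a feature in $[1,n]$ is deleted with probability $g/(b+g)$.
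So for some fixed shift, the number $D'\le D_n$ of features seen at kept times satisfies $\E[D_n-D']\lesssim Kn^{-\eps}$.
Let $S_1,\dots,S_M$ be the feature sets of the kept blocks in $[1,n]$, where $M\le3n/b$.
Let $\tilde D$ be the size of the union of independent copies of these sets.
We compare $D'$ with $\tilde D$ in three steps.

\emph{Means.}
For a group of consecutive blocks, put
\[
 \Delta:=\sum_i\Big|\P\Big[i\notin\bigcup_jS_j\Big]-\prod_j\P[i\notin S_j]\Big|,
\]
with $j$ running over the group.
Split the group into a left and a right part, containing $n_1$ and $n_2$ times.
By Lemma 7, $\Delta\le\Delta_{\rm left}+\Delta_{\rm right}+4a(g)(n_1+n_2)$.
A single block has $\Delta=0$, so repeated halving gives
\[
 |\E D'-\E\tilde D|\le4n\,a(g)\lceil\log_2M\rceil\lesssim Kn^{-\eps}.
\]

\emph{Variance of $\tilde D$.}
Let $\tilde D_{-j}$ be the size of the union without the $j$th set.
The differences $\tilde D-\tilde D_{-j}$ lie in $[0,b]$ and sum to at most $\tilde D$.
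The Efron--Stein inequality \cite{BLM13} gives
\[
 \operatorname{Var}\tilde D\le\sum_j\E(\tilde D-\tilde D_{-j})^2\le b\,\E\tilde D .
\]
Together with the previous step, this shows $\E|\tilde D/K-1|\lesssim n^{-\eps/2}$.

\emph{Laplace transforms.}
For $t>0$, let $Z$ be a random set, independent of everything else, that contains each feature independently with probability $1-\e^{-t}$.
Then $\E\e^{-tD'}=\P[Z\cap S_j=\emptyset\text{ for all }j]$, and likewise for $\tilde D$.
Conditioning on $Z$ and splitting off one block at a time gives
\[
 |\E\e^{-tD'}-\E\e^{-t\tilde D}|\le Ma(g)\lesssim n^{-\eps}.
\]

These estimates yield $\E\e^{-yD_n/K}=\e^{-y}+O(n^{-\eps/2})$ for $y=1,2$.
Hence $\E(\e^{-D_n/K}-\e^{-1})^2\lesssim n^{-\eps/2}$.
This is summable along $n_j:=j^p$ for an integer $p>2/\eps$, so $D_{n_j}/K_{n_j}\to1$ almost surely.
Both $D_n$ and $K_n$ are non-decreasing, and $K_{n_{j+1}}/K_{n_j}\le n_{j+1}/n_j\to1$ by concavity.
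So the convergence holds along all $n$.

\paradot{Case $s\le\alpha_s$}
Put $r_j:=2^j$ and $p_j:=r_j^{-1-\alpha_s}$ for $j\ge j_0$.
Independently for all times and all $j$, a \emph{glossary} of level $j$ starts with probability $p_j$.
It lists the features $r_j+1,\dots,2r_j$ in $r_j$ consecutive steps.
Let $G_t$ be the current entry of the running glossary of highest level, with ties broken by earliest start, and let $G_t:=0$ if none is running.
This is well defined because $\sum_jp_jr_j<\infty$.

Let $\pi_i:=\P[G_0=i]$.
Then $\pi_1=0$ and $\pi_i\lesssim i^{-1-\alpha_s}$, and for large $j_0$ we have $\pi_i\le\theta_i/2$ for all $i\ge1$.
So $\theta'_i:=(\theta_i-\pi_i)/\pi_0$ is a distribution with $\theta'_i\asymp\theta_i$ and largest entry $\theta'_1$.
Let $X'$ be an independent burst source with marginal $\theta'$ and $\ell_i=\lceil i^{\alpha/s}\rceil$.
Put $X_t:=G_t$ if $G_t>0$, and $X_t:=X'_t$ otherwise.
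Then $X$ has marginal $\theta$.
The deletion argument of Lemma 6 gives
\[
 a(k)\lesssim k^{-s}+\sum_{j:\,r_j>k}p_jr_j\lesssim k^{-s}+k^{-\alpha_s}\lesssim k^{-s}.
\]
Glossaries contribute at most $\sum_{i\ge1}\min\{1,n\pi_i\}$ to $K_n$.
With Lemma 6 for $X'$, this gives $K_n\le Cn^{1/(1+\alpha_s)}$.

Take $n:=\lfloor\delta/p_j\rfloor$, with a fixed $\delta\in(0,\frac18)$ so small that $K_n\le r_j/2$.
The expected number of glossaries of level at least $j$ that meet $[1,n]$ is at most $\sum_{l\ge j}p_l(n+r_l)\le2\delta+o(1)$, which is below $\frac12$ for large $j$.
So for each $1\le t\le n-r_j$, with probability at least $p_j/2$ a glossary of level $j$ starts at $t$ and no other glossary of level at least $j$ meets $[1,n]$.
These events are disjoint, and each implies $D_n\ge r_j\ge2K_n$.
Their total probability is at least $(n-r_j)p_j/2$, which tends to $\delta/2$ as $j\to\infty$. \hfill$\square$

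\section{List of Notation}\label{app:not}

\begin{tabular}{ll}
{\bf Symbol}&{\bf Explanation}\\[0.5ex]
$\theta_i,\ \tau_r$&Probability of feature $i$; mass of the features above $r$\\
$u_i(n),\ e_i(n)$&Probability that $i$ is unseen at time $n$; first seen at time $n+1$\\
$D_n,\ K_n$&Number of distinct features in $X_{1:n}$; its expectation\\
$E_n,\ \Eb_n,\ T_n$&Expected online, time-averaged and test error\\
$a(k),\ \phi,\ \ell(x)$&Strong mixing coefficient; rate; inverse of the rate\\
$\cM_s$&Sources with a given Zipf marginal and $a(k)=O(k^{-s})$\\
$\alpha,\ \beta$&Zipf parameter; i.i.d.\ exponent $\alpha/(1+\alpha)$\\
$\alpha_s,\ \beta_s,\ \gamma_s$&$\alpha(1+1/s)$; largest online exponent; smallest test exponent\\
$\ell_i,\ q_i$&Length and start probability of a burst of feature $i$
\end{tabular}

\end{document}
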